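\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Op}{\operatorname{Op}}

\begin{document}

\title{Minimal control time for the Schr\"odinger equation with a generic polarizability term: the sharp exponent in strong fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Schr\"odinger equation on a closed connected Riemannian manifold, driven by one scalar field through a polynomial coupling of degree $m$ with smooth coefficients. The case $m=1$ is the dipolar approximation, and $m=2$ adds the polarizability. Under an explicit open and dense condition on the leading coefficient, a field switching between $0$ and $\delta$ steers any state into any fixed $L^2$ neighborhood of any other state in time at most $\delta^{-m/2+o(1)}$ as $\delta\to\infty$. When the two states have different moduli and the neighborhood is small enough, this exponent is optimal among all fields of amplitude at most $\delta$. If moreover the data are analytic, and either the field is nonnegative or $m$ is even, the term $o(1)$ cannot be removed.
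\end{abstract}

\section{INTRODUCTION}

\subsection{Control time of quantum systems}

A quantum particle on a Riemannian manifold $\Omega$, placed in an electric field of intensity $u(t)$, obeys the equation
\begin{equation}\label{EQ_main}
\ii\frac{\partial\psi}{\partial t}=\big(-\Delta+V(x)+\mu(u(t),x)\big)\psi,
\qquad \mu(u,x)=\sum_{j=1}^m u^jW_j(x).
\end{equation}
Here $W_1$ is the dipolar term and $W_2$ is the polarizability term. The stronger the field, the more the higher powers of $u$ matter.

For $m=2$, Boussa\"id, Caponigro and Chambrion \cite{BCC} proved approximate controllability under spectral conditions, with controls taking the two values $0$ and $\delta$. Other results for this model are in \cite{Morancey,MN}. The article \cite{BCC} ends with two questions: how to treat higher powers of the control, and how to estimate the minimal time in which a state can be brought close to a target.

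Work on the second question has concentrated on bilinear equations. A lower bound of order $1/\delta$ for controls bounded by $\delta$ is given in \cite{CMSB}. Some systems need a positive time even with unbounded controls \cite{BCT,BBS}. Others are approximately controllable in arbitrarily small time. This was shown in \cite{BCCsmall} for a drift given by a high power of the Laplacian. For Schr\"odinger operators it is due to Beauchard and Pozzoli \cite{BPexamples,BPdiffeo}, after the control of phases by Duca and Nersesyan \cite{DN}. It has since been extended to normal homogeneous spaces \cite{Parada} and to all closed manifolds \cite{BDP}, and an exact version holds on the circle \cite{Nersesyan}. These results for Schr\"odinger operators use several independent controls of both signs, acting through specially chosen potentials. The controls come from nested limits, and their amplitude is not estimated.

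We answer the two questions of \cite{BCC} together, for strong fields and generic $W_m$: with fields of amplitude $\delta$, the minimal time needed to change the probability density is
\[
\delta^{-m/2+o(1)} .
\]
The exponent has a classical meaning, since a force of size $\delta^m$ moves a particle over a unit distance in time $\delta^{-m/2}$. The point is that a whole wave function can be reshaped, in modulus and phase, in almost the same time, with a single field that is only switched on and off. The polarizability brings a specific difficulty: $u^2$ has a sign, so the opposite kicks on which \cite{DN,BPdiffeo,Parada,BDP} rely are not available. To our knowledge the exponent is new even for $m=1$.

\subsection{Framework and notations}

Throughout, $\Omega$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\geq1$. The potentials are real, $V\in L^\infty(\Omega)$ and, except in Section~\ref{SEC_rough}, $W_1,\dots,W_m\in C^\infty(\Omega)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega,\mathbf C)$. A \emph{state} is a unit vector of this space.

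Let $\Upsilon^u_{T,0}$ be the propagator of \eqref{EQ_main}. For $U\subset\R$, two states $\psi_0,\psi_1$ and $\varepsilon>0$, the \emph{minimal time} is
\[
T_U(\psi_0,\psi_1,\varepsilon)=\inf\big\{T:\ \|\Upsilon^u_{T,0}\psi_0-\psi_1\|<\varepsilon
\text{ for some piecewise constant }u:[0,T]\to U\big\}.
\]
We also set $\varepsilon_0(\psi_0,\psi_1)=\frac12\big\||\psi_1|^2-|\psi_0|^2\big\|_{L^1}\in[0,1]$.

Only the leading potential is subject to a hypothesis. We call its local minima $p_1,\dots,p_r$ the \emph{wells}.

\begin{assumption}\label{ASS}
\begin{enumerate}
\item All the critical points of $W_m$ are non-degenerate.
\item The $rd$ eigenvalues of the Hessians of $W_m$ at the wells are pairwise distinct.
\item At each well, in normal coordinates that diagonalize the Hessian, no third order partial derivative of $W_m$ vanishes.
\end{enumerate}
\end{assumption}

These conditions define an open subset of $C^\infty(\Omega,\R)$. It is dense, since Morse functions are dense and their jets at the wells can be perturbed freely.

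\subsection{Main results}

\begin{thm}\label{THE_upper}
Let $W_m$ satisfy Assumption~\ref{ASS}. For all states $\psi_0,\psi_1$ and all $\varepsilon,\sigma>0$, there exists $\delta_0$ such that
\[
T_{\{0,\delta\}}(\psi_0,\psi_1,\varepsilon)\leq\delta^{-m/2+\sigma}\qquad\text{for every }\delta\geq\delta_0 .
\]
\end{thm}

In particular, \eqref{EQ_main} is approximately controllable in arbitrarily small time by one nonnegative control, whatever $V,W_1,\dots,W_{m-1}$ are.

\begin{thm}\label{THE_lower}
Let $\psi_0,\psi_1$ be states and $0<\varepsilon<\varepsilon_0(\psi_0,\psi_1)$.
\begin{enumerate}
\item There exists $c>0$ such that $T_{[-\delta,\delta]}(\psi_0,\psi_1,\varepsilon)\geq c\,\delta^{-m/2}$ for every $\delta\geq1$.
\item Assume that $\Omega$, its metric and $W_m$ are real analytic, and that $W_m$ has a non-degenerate local maximum. Then $\delta^{m/2}\,T_{[0,\delta]}(\psi_0,\psi_1,\varepsilon)\to\infty$ as $\delta\to\infty$. If $m$ is even, the same holds for $T_{[-\delta,\delta]}$.
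\end{enumerate}
\end{thm}

Under Assumption~\ref{ASS}, and for $0<\varepsilon<\varepsilon_0(\psi_0,\psi_1)$, the two theorems give
\[
\lim_{\delta\to\infty}\frac{\log T_{\{0,\delta\}}(\psi_0,\psi_1,\varepsilon)}{\log\delta}
=\lim_{\delta\to\infty}\frac{\log T_{[-\delta,\delta]}(\psi_0,\psi_1,\varepsilon)}{\log\delta}=-\frac m2 .
\]

\subsection{Content of the analysis}

The main task is to multiply the wave function by a prescribed, rapidly oscillating phase. An increasing field first focuses the state into the wells. There, short pulses reproduce polynomial Hamiltonians to arbitrarily high order, and a controlled number of such pulses imprints any smooth phase. The time reverse of the first stage then releases the state.

Section~\ref{SEC_finite} constructs the pulses by solving a control problem on a group of jets. Section~\ref{SEC_infinite} quantizes them, carries out the three stages and proves both theorems. Section~\ref{SEC_examples} treats a polarizability term accompanied by an irregular dipolar term, and gives an explicit example.

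Several ideas have precedents. The reduction to a bilinear equation through two-valued controls comes from \cite{BCC}. Contracting space in order to speed up time is used in \cite{BPexamples} for the potential $|x|^2$, and the focusing of a rotor by a train of pulses appears in \cite{AA}. The generation of polynomial Hamiltonians from those of low degree is familiar from \cite{LB}. The passage from phases to arbitrary states follows the strategy of \cite{BPdiffeo}, based on \cite{Moser}. Semiclassical obstructions to fast control were used in \cite{BCT,BBS}.

\section{FINITE DIMENSIONAL PRELIMINARY RESULTS}\label{SEC_finite}

Assumption~\ref{ASS} is in force until the end of Section~\ref{SEC_proof_upper}.

\subsection{A group of jets}

Near each point $(p_i,0)$ of $T^*\Omega$ we use the coordinates $z=(x,\xi)$ induced by the normal coordinates of Assumption~\ref{ASS}. Let $\mathfrak n_k$ be the space of $r$-tuples (one entry per well) of real homogeneous polynomials of degree $k$ in $z$. Let $\mathfrak s\subset\mathfrak n_2$ be spanned by the monomials $x_j^2$, $x_j\xi_j$, $\xi_j^2$ in each entry. For $K\geq2$,
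\[
\mathfrak g_K=\mathfrak s\oplus\mathfrak n_3\oplus\dots\oplus\mathfrak n_K
\]
is a Lie algebra for the entrywise Poisson bracket, truncated above degree $K$. We fix a norm $|\cdot|$ on it.

For $F\in\mathfrak g_K$, let $\exp F$ be the time one Hamiltonian flow of $F$ modulo $O(|z|^K)$. These jets generate a connected Lie group $G_K$ with Lie algebra $\mathfrak g_K$. It is the semidirect product of $G_2=SL_2(\R)^{rd}$ and the nilpotent group $\mathcal N=\exp(\mathfrak n_3\oplus\dots\oplus\mathfrak n_K)$. We denote by $\mathsf E,\mathsf W\in\mathfrak g_K$ the Taylor polynomials of the kinetic energy $|\xi|_x^2$ and of $W_m-W_m(p_i)$, and by $\mathsf E_k,\mathsf W_k$ their parts of degree $k$.

\begin{lemma}\label{LEM_rank}
For $k\geq4$, the brackets $\{\mathfrak n_3,\mathfrak n_{k-1}\}$ span $\mathfrak n_k$. The algebra $\mathfrak g_K$ is generated by $\mathsf E$ and $\mathsf W$, and is equal to its derived algebra.
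\end{lemma}

\begin{proof}
For linear forms $\ell,\ell'$ we have $\{\ell^3,\ell^{k-2}\ell'\}=3\{\ell,\ell'\}\ell^k$. The powers $\ell^k$ span the homogeneous polynomials of degree $k$, which gives the first claim.

Let $\mathfrak l$ be the algebra generated by $\mathsf E$ and $\mathsf W$. In each well, $\mathsf E_2=\sum\xi_j^2$ and $\mathsf W_2=\frac12\sum\lambda_jx_j^2$ with $\lambda_j>0$. The bracket with $\{\mathsf E_2,\mathsf W_2\}$ multiplies $x_j^2$ and $\xi_j^2$ by $\pm4\lambda_j$. The $rd$ numbers $\lambda_j$ are distinct, so iterating this operation on $\mathsf W_2$ and on $\mathsf E_2$ and inverting a Vandermonde matrix isolates each of these monomials. Thus $\mathfrak l$ projects onto $\mathfrak s$.

Let $K\geq3$. The cubic parts of the elements of $\mathfrak l$ with zero quadratic part then form an $\mathfrak s$-submodule of $\mathfrak n_3$. Decompose $\mathfrak n_3$ according to the well $i$ and to the multi-index $\alpha$ of degrees in the pairs $(x_j,\xi_j)$. The summands are tensor products of symmetric powers of standard representations of the factors $\mathfrak{sl}_2(\R)$. They are irreducible, nontrivial and pairwise non-isomorphic.

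In normal coordinates $\mathsf E_3=0$. Hence $\{\mathsf E,\{\mathsf E,\{\mathsf E,\mathsf W\}\}\}$ has zero quadratic part, and its cubic part is $\pm(2\xi\cdot\partial_x)^3\mathsf W_3=\pm48\,\mathsf W_3(\xi)$. Its component in the summand $(i,\alpha)$ is a nonzero multiple of $\partial^\alpha W_m(p_i)\xi^\alpha\neq0$. The submodule is therefore all of $\mathfrak n_3$, and the first claim gives $\mathfrak l=\mathfrak g_K$. Finally, the derived algebra contains $\{\mathfrak s,\mathfrak s\}=\mathfrak s$ and $\{\mathfrak s,\mathfrak n_3\}=\mathfrak n_3$, so it is $\mathfrak g_K$.
\end{proof}

\subsection{Control of jets with one sign}

We use Krener's theorem \cite[Theorem 8.1 and its proof]{AS} in the following form. If a family generates the Lie algebra of a Lie group, then it contains elements $Y_1,\dots,Y_L$, not necessarily distinct, such that
\begin{equation}\label{EQ_word}
(t_1,\dots,t_L)\mapsto\exp(t_LY_L)\cdots\exp(t_1Y_1)
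\end{equation}
is a submersion at some point of $(0,\infty)^L$. The next proof combines it with standard arguments on Lie semigroups, see \cite{HHL}.

\begin{lemma}\label{LEM_semigroup}
The semigroup $\Sigma$ generated by $\exp(t\mathsf E)$ and $\exp(t(\mathsf E+\mathsf W))$, $t>0$, is equal to $G_K$.
\end{lemma}

\begin{proof}
By Lemma~\ref{LEM_rank}, the interior $\Sigma^\circ$ of $\Sigma$ is nonempty, and $\Sigma^\circ\Sigma\subset\Sigma^\circ$. As $G_K$ is connected, it is enough to show that $\Sigma^\circ$ contains the identity. We argue by induction on $K$.

Let $K=2$. By the product formula, the closure of $\Sigma$ contains $\exp(t(\mathsf E+w\mathsf W))$ for $t>0$ and $0<w\leq1$. These Hamiltonians are positive definite, so their flows are relatively compact and the closure also contains the negative times. Taking $w=1$ and $w=1/2$ shows that $\Sigma$ is dense. Hence $\Sigma$ meets $(\Sigma^\circ)^{-1}$, as required.

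For $K\geq3$, let $Z\simeq\mathfrak n_K$ be the kernel of $G_K\to G_{K-1}$. By induction $\Sigma Z=G_K$, and so $\Sigma^\circ Z=G_K$.

If $K=3$, let $\iota\in G_2$ be the map $z\mapsto-z$, and choose $\zeta\in Z$ with $\iota\zeta\in\Sigma^\circ$. Cubic polynomials are odd, so $(\iota\zeta)^2$ is the identity.

If $K\geq4$, write $Z$ additively. Given $F\in\mathfrak n_3$ and $F'\in\mathfrak n_{K-1}$, choose $a_\pm,b_\pm\in\Sigma^\circ$ congruent modulo $Z$ to $\exp(\pm F)$ and $\exp(\pm F')$. Since $Z$ is central in $\mathcal N$, the open semigroup $\Sigma^\circ\cap Z$ contains
\[
a_+^lb_+^la_-^lb_-^l=\pm\, l^2\{F,F'\}+O(l),\qquad l\geq1,
\]
where the sign depends only on conventions. We may replace $F$ by $-F$. Hence a linear form that is nonnegative on $\Sigma^\circ\cap Z$ vanishes on all the brackets $\{F,F'\}$, and is zero by Lemma~\ref{LEM_rank}. By separation, $0=\sum t_j\zeta_j$ with $t_j>0$ and $\zeta_j\in\Sigma^\circ\cap Z$. Moving $\zeta_1$ slightly, we can make the $t_j$ rational. Clearing denominators gives $0\in\Sigma^\circ\cap Z$.
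\end{proof}

The potential produced by a field of intensity $\delta$ is $\delta^mW^\delta$, where
\[
W^\delta=\delta^{-m}\mu(\delta,\cdot)\longrightarrow W_m\quad\text{in }C^\infty(\Omega)\text{ as }\delta\to\infty .
\]
For large $\delta$, the function $W^\delta$ satisfies Assumption~\ref{ASS}. Its wells converge to those of $W_m$, and its adapted coordinates can be chosen to converge as well. From now on, $p_i$ and $z$ refer to $W^\delta$.

\begin{proposition}\label{PRO_pulse}
For every $K\geq3$ there exist $\epsilon_K,S,J>0$ with the following property. For all large $\delta$ and all $F\in\mathfrak g_K$ with $|F|\leq\epsilon_K$, there is a piecewise constant $w:[0,S']\to\{0,1\}$, with $S'\leq S$ and $\int w=J$, such that the flow of $|\xi|_x^2+w(s)W^\delta(x)$ at time $S'$ has the jet $\exp F$ at the wells.
\end{proposition}

We call $w$ a \emph{pulse} for $F$. It will matter that $J$ does not depend on $F$.

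\begin{proof}
Consider $(\mathsf E,0)$ and $(\mathsf E+\mathsf W,1)$ in the Lie algebra of $G_K\times\R$, where the last coordinate records $\int w$. By Lemma~\ref{LEM_rank}, the algebra they generate has derived algebra $\mathfrak g_K\times\{0\}$, so it is $\mathfrak g_K\times\R$. Take a map \eqref{EQ_word} that is a submersion at some point. By Lemma~\ref{LEM_semigroup}, we can append factors so that its value at that point is $(\mathrm{id},J)$, for some $J>0$.

Replacing $\mathsf E,\mathsf W$ by the jets attached to $W^\delta$ perturbs this map by a term that tends to zero in $C^1_{\rm loc}$. By the implicit function theorem, for large $\delta$ the image of a fixed compact set of positive times contains a fixed neighborhood of $(\mathrm{id},J)$.
\end{proof}

\section{INFINITE DIMENSIONAL SYSTEMS}\label{SEC_infinite}

\subsection{Scales and conventions}

Set $h=\delta^{-m/2}$. If $u=\delta w$ with $w\in\{0,1\}$, then $\mu(u,\cdot)=h^{-2}wW^\delta$. Deleting $V$ changes a propagator of duration $T$ by at most $T\|V\|_\infty$, and all the durations below tend to zero. To prove Theorem~\ref{THE_upper} we may therefore work with
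\begin{equation}\label{EQ_bilinear}
\ii\partial_t\psi=\big(-\Delta+h^{-2}w(t)W^\delta\big)\psi .
\end{equation}
We may also allow any measurable $w$ with values in $[0,1]$. Indeed, such a function is a weak $L^1$ limit of piecewise constant functions with values in $\{0,1\}$. For a bilinear system with bounded control operator, weak $L^1$ convergence of the controls implies strong convergence of the trajectories \cite[Theorem 3.6]{BMS}. We apply this at fixed $\delta$.

Let $\kappa>0$ be a small parameter and
\[
n=h^{-\kappa}.
\]
All the objects below are families indexed by $\delta\to\infty$. We distinguish two kinds of constants.
\begin{itemize}
\item The letter $A$ denotes an \emph{exponent}, which may increase from line to line. It depends only on $\Omega$, on $W_m$ and on the exponents in the hypotheses of the statement at hand. \emph{It never depends on $\kappa$}, nor on an order of differentiation.
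\item The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on $\kappa$, on the order of differentiation and on the data, but not on $\delta$.
\end{itemize}
Thus $hn^A\leq h^{1-\sigma}$ once $\kappa$ is small enough, and our aim is to control in time $O(hn^A)$.

\begin{definition}
A family of smooth functions or maps $f$ is \emph{tame} if $\|f\|_{C^k}\lesssim n^{A(k+1)}$ for all $k\geq0$. A family of diffeomorphisms is tame if their inverses are tame as well.
\end{definition}

By the Leibniz and chain rules, the product and the composition of two tame families are tame. So is the inverse of a tame map $\Phi$ when $|D\Phi^{-1}|\lesssim n^A$. If a vector field is bounded in $C^\infty$ and $\Lambda$-Lipschitz, its flow satisfies $|D^k\Phi_s|\lesssim e^{k\Lambda s}$ for $k\geq1$, by Gronwall's lemma and induction on $k$. This flow is therefore tame for $s\leq A\log n$.

A diffeomorphism $\Phi$ acts unitarily by $\Phi_*\psi=|\operatorname{Jac}\Phi^{-1}|^{1/2}\,\psi\circ\Phi^{-1}$.

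\subsection{The quantum effect of a pulse}

Let $\eta=h^\nu$, with $0<\nu\leq1/2$ fixed.

\begin{definition}
A family $\psi$ is \emph{confined} if it is supported within distance $O(\eta)$ of the wells and $\|\psi\|_{H^k}\lesssim(\eta/h)^k$ for all $k\geq0$.
\end{definition}

Let $\Op$ be the semiclassical Weyl quantization on $\R^d$ \cite{Zworski}. We need two facts about it. The first is Egorov's theorem \cite[Theorem 1.2]{BR}. Let $H_s$ be piecewise constant in $s$, equal to a real quadratic form plus a real function in $C_c^\infty(\R^{2d})$. Let $\Psi_s$ be its flow and $U_s$ the propagator of $\ii h\partial_s\psi=\Op(H_s)\psi$. Then, for $b\in C_c^\infty(\R^{2d})$,
\begin{equation}\label{EQ_Egorov}
\big\|U_s^{-1}\Op(b)U_s-\Op(b\circ\Psi_s)\big\|=O(h^2),
\end{equation}
uniformly when $s$, $H_s$ and $b$ stay in bounded sets.

The second fact concerns a confined family, read in the chart of a well. If $b$ is bounded with all its derivatives, then
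\begin{equation}\label{EQ_vanishing}
b(z)=O(|z|^l)\quad\Longrightarrow\quad\|\Op(b)\psi\|\lesssim\eta^l .
\end{equation}
For $l=0$ this is the Calder\'on--Vaillancourt theorem. For $l\geq1$, write $b=\sum z_jb_j$ with $b_j=O(|z|^{l-1})$ in the same class. The operator $\Op(z_jb_j)-\Op(b_j)\Op(z_j)$ is a constant times $h$ times the quantization of a first derivative of $b_j$. Since $\eta^{-1}\Op(z_j)\psi$ is confined and $h\leq\eta^2$, \eqref{EQ_vanishing} follows by induction.

To a Hamiltonian $F=X(x)\cdot\xi+f(x)$, cut off outside a fixed neighborhood of the wells, we associate
\[
\hat F=-\ii h\big(X+\tfrac12\operatorname{div}X\big)+f .
\]
If $f=0$, then $e^{-\ii\hat F/h}$ is the action of the time one flow of $X$. If $X=0$, it is the multiplication by $e^{-\ii f/h}$. Let $\Theta$ be the multiplication by the constant $\exp(-2\ii JW^\delta(p_i)/h)$ near each well $p_i$.

\begin{lemma}\label{LEM_gate}
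Choose $K$ such that $\eta^{K+1}\leq h^2$. Let $F\in\mathfrak g_K$ be affine in $\xi$, with $|F|\leq\epsilon_K$, and let $w$ be a pulse for $F/2$. The control made of two copies of $w(t/h)$ has duration $O(h)$, and its propagator $\Upsilon$ satisfies
\[
\|\Upsilon\psi-\Theta e^{-\ii\hat F/h}\psi\|\lesssim h
\]
for every confined $\psi$. The estimate is uniform in $F$, and depends on $\psi$ only through the constants of confinement.
\end{lemma}

\begin{proof}
By linearity we may consider one well. In the time $s=t/h$, equation \eqref{EQ_bilinear} reads $\ii h\partial_s\psi=(-h^2\Delta+wW^\delta)\psi$. Subtract the constant $wW^\delta(p_i)$, which accounts for $\Theta$. After the two pulses, continue the evolution with the Hamiltonian $-\hat F$ for a unit time. We must show that the total propagator maps $\psi$ to $\psi+O(h)$.

The classical Hamiltonian $H_s$ of this evolution is $O(|z|^2)$, and its flow at the final time is $z+O(|z|^K)$. In the chart, after multiplying functions by the square root of the volume density, the quantum Hamiltonian is $\Op(H_s)$ up to a potential $O(h^2)$. Let $Q_s$ be the quadratic part of $H_s$. Let $\chi$ be a cutoff supported in a small ball and equal to $1$ near $z=0$. Set
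\[
H_s^\omega(z)=Q_s(z)+\chi(z)\,\omega^{-2}(H_s-Q_s)(\omega z),\qquad 0\leq\omega\leq1 .
\]
This family is smooth in $\omega$, and $H^0_s=Q_s$. Let $\Psi^\omega_s$ and $U^\omega_s$ be its flow and its propagator on $\R^d$. We omit the index $s$ at the final time.

First, $U^1\psi$ differs from the true solution by $O(h)$. To see this, note that $\Psi^1_s(0)=0$. By \eqref{EQ_Egorov} and \eqref{EQ_vanishing}, $\Op(b)U^1_s\psi=O(h^2)$ whenever $b$ vanishes near $0$ and is constant outside a compact set. Take $\chi_1$ equal to $1$ near $0$ and supported in the interior of $\{\chi=1\}$, and apply this to $b=1-\chi_1$ and $b=\{\chi_1,H_s^1\}$. We find that $\Op(\chi_1)U_s^1\psi$, cut off to the chart, equals $U_s^1\psi+O(h^2)$ and solves the true equation up to $O(h^2)$ in $L^2$. Duhamel's formula gives the claim.

Second, $U^0$ is the identity. Indeed, at $\omega=0$, the propagator of one pulse and that of the quadratic part of $F/2$ are metaplectic operators above the same symplectic matrix. They agree up to a sign, and the pulse is used twice.

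It remains to compare $U^1$ with $U^0$. By \eqref{EQ_Egorov},
\[
\partial_\omega U^\omega=-\frac{\ii}{h}U^\omega\big(\Op(b^\omega)+O(h^2)\big),\qquad
b^\omega=\int(\partial_\omega H^\omega_s)\circ\Psi_s^\omega\,ds .
\]
By variation of constants, the Hamiltonian vector field of $b^\omega$ is $(D\Psi^\omega)^{-1}\partial_\omega\Psi^\omega$. Near the origin, $\Psi^\omega(z)=\omega^{-1}\Psi^1(\omega z)=z+O(|z|^K)$ for every $\omega$. Since $b^\omega(0)=0$, it follows that $b^\omega=O(|z|^{K+1})$. Now \eqref{EQ_vanishing} gives $\|\partial_\omega U^\omega\psi\|\lesssim\eta^{K+1}/h+h\lesssim h$. All the symbols involved stay in bounded sets as $\omega$, $F$ and $\delta$ vary, which gives the uniformity.
\end{proof}

\subsection{Imprinting a phase inside the wells}

Lemma~\ref{LEM_gate} only provides Hamiltonians of bounded degree, whereas we need arbitrary phases with an accuracy better than $h$. We shall reach them through rational functions.

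\begin{lemma}\label{LEM_rational}
Let $g$ be a real tame family on $\R^d$ and $y_*\in\R^d$. There exist $N\leq n^A$, $O(n^A)$ points $y^{j}$ with $|y^{j}-y_*|\leq2/n$, and real numbers $c_j=O(n^A)$, such that
\[
\Big|g(y)-\sum_jc_j\big(1+N^2|y-y^{j}|^2\big)^{-d}\Big|\lesssim h^2\qquad\text{for }|y-y_*|\leq1/n .
\]
\end{lemma}

\begin{proof}
Let $k_N$ be the probability density proportional to $(1+N^2|y|^2)^{-d}$. Its moment of order $1/2$ is $O(N^{-1/2})$, so that $\|f-k_N*f\|_{C^k}\lesssim N^{-1/2}\|f\|_{C^{k+1}}$. Let $\chi$ be equal to $1$ on $B(y_*,1/n)$ and supported in $B(y_*,2/n)$, with $\|\chi\|_{C^k}\lesssim n^k$. Define
\[
g_0=\chi g,\qquad g_{j+1}=\chi\,(g_j-k_N*g_j).
\]
Let $A_0\geq1$ be a tameness exponent of $g_0$, and take $N=n^{2A_0+2}$. By induction, $\|g_j\|_{C^k}\lesssim n^{A_0(k+1)-j}$. On $B(y_*,1/n)$ we have $g=k_N*q+g_l$ with $q=g_0+\dots+g_{l-1}$. We fix $l$, depending on $\kappa$, so that $g_l=O(h^2)$. The family $q$ is tame with the same exponent $A_0$.

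Now replace $\int k_N(y-y')q(y')\,dy'$ by its Riemann sum on the lattice of mesh $1/(nN)$. The derivatives of order $k$ of the integrand are $O(n^{A_0}N^{d+k})$. By the Poisson summation formula, the error is $O(n^{A_0-k}N^d)$ for every $k>d$, hence $O(h^2)$. The sum has $O(N^d)$ terms, with coefficients $O(n^{A_0})$.
\end{proof}

\begin{proposition}\label{PRO_local}
Let $a,f_0,f_1$ be tame, with $f_0,f_1$ real, $\|a\|\leq1$, and $a$ supported within distance $1/n$ of the wells. There is an exponent $A$ such that, if $\kappa$ is small enough and $hn^A\leq\tau\leq1$, some control of duration $O(hn^A)$ steers $ae^{\ii f_0/\tau}$ to $ae^{\ii f_1/\tau}+o(1)$.
\end{proposition}

\begin{proof}
Fix an integer $l\geq3/\kappa$, so that $n^{-l}\leq h^3$. Set
\[
D=2l+2d+4,\qquad\eta=n^{-1/D},
\]
and fix $K\geq D$ with $\eta^{K+1}\leq h^2$. In each well we use the variable $y=x/\eta$. Since $1/n\leq\eta\leq1$, tameness means the same in $x$ and in $y$, and $a$ is supported in $\{|y|\leq1\}$. We have $|a|\lesssim n^A$. Multiplying $a$ by a tame cutoff, which changes it by $o(1)$ in $L^2$, we may thus assume that $|y_1|\geq n^{-A}$ on its support, for a larger $A$.

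\emph{Step 1: an ideal evolution.} We describe a sequence of transports and multiplications, called \emph{moves}, which achieves the transfer.

The first move takes the state away from the origin, where all the elements of $\mathfrak g_K$ vanish. In each well, let $\Phi$ be the flow at time $A\log n$ of
\[
Y=y_1(1-y_1^2)\,\partial_{y_1}-\sum_{j\geq2}y_j\,\partial_{y_j}.
\]
The cube $[-1,1]^d$ is forward invariant. Cutting off $Y$ outside a larger cube, we see that $\Phi$ is tame. The first coordinate evolves as $y_1e^t(1+y_1^2(e^{2t}-1))^{-1/2}$. Hence, for $A$ large enough, $\Phi$ maps the support of $a$ into the $2r$ balls of radius $1/n$ centered at the points $y=(\pm1,0,\dots,0)$.

On each of these balls, expand $(f_1-f_0)\circ\Phi^{-1}$ by Lemma~\ref{LEM_rational}. For each term of the expansion, write $v=y-y^{j}$ and perform the following three moves near that ball, leaving the rest of the state unchanged:
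\begin{enumerate}
\item transport by the time one flow of $-\frac12N^2|v|^2\,v\cdot\partial_v$, which is $v\mapsto v/\sqrt{1+N^2|v|^2}$;
\item multiplication by $\exp\big(\ii c_j(1-N^2|v|^2)^d/\tau\big)$;
\item transport by the reverse flow.
\end{enumerate}
Their product is exactly the multiplication by $\exp\big(\ii c_j(1+N^2|v|^2)^{-d}/\tau\big)$. During these moves, the support stays within distance $2/n$ of the center of the ball.

The last move is the transport by $\Phi^{-1}$. There are $O(n^A)$ moves in all, and their result is $ae^{\ii f_1/\tau}+O(h^2/\tau)$.

\emph{Step 2: confinement.} The partial sums of the expansions are uniformly tame. The flows in 1), stopped at any time in $[0,1]$, are uniformly tame on the ball, and so are their inverses on its image, as the explicit formula shows. At every instant, the ideal state is therefore obtained from some $ae^{\ii f/\tau}$, with $f$ tame, by at most two tame diffeomorphisms. Its $H^k$ norm is $O((n^A/\tau)^k)$, uniformly along the evolution. If $\tau\geq hn^{A+1}$, the ideal state is uniformly confined.

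\emph{Step 3: realization.} Each move has the form $e^{-\ii\hat F/h}$ with $F$ affine in $\xi$. For the first and last moves, $F$ is $\pm A\log n$ times
\[
(x_1-\eta^{-2}x_1^3)\,\xi_1-\sum_{j\geq2}x_j\xi_j ,
\]
which belongs to $\mathfrak g_K$ and has norm $O(n)$.

For the other moves, $F$ is a polynomial in $(y,\xi)$ near one ball and vanishes near the others. Its degree is at most $2d+2$, and its coefficients are $O(n^A)$ because $h\leq\tau$. By Hermite interpolation, fix a polynomial $\beta$ of degree at most $2l+2$ such that
\[
\beta(t)=O(t^3)\text{ at }0,\qquad\beta(t)=1+O((t-1)^l)\text{ at }1,\qquad\beta(t)=O((t+1)^l)\text{ at }-1 .
\]
In the well concerned, let $\tilde F$ be the polynomial $\beta(\pm y_1)F$, with the sign of the ball. In the other wells, let $\tilde F=0$. Then $\tilde F$ vanishes to order three at the origin and has degree at most $D$. Thus $\tilde F\in\mathfrak g_K$ and
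\[
|\tilde F|\lesssim n^A\eta^{-D}=n^{A+1}.
\]
On the ideal states, the operators associated with $\tilde F$ and with $F$ differ by $O(n^{A-l})=O(h^3n^A)$. By Duhamel's formula, using $\tilde F$ instead of $F$ during any part of the move causes an error $O(h^2n^A)=O(h)$.

Divide each move into $O(n^A)$ equal parts whose Hamiltonians have norm at most $\epsilon_K$, and realize each part by Lemma~\ref{LEM_gate}. By unitarity, the total error is at most the sum of the errors evaluated on the ideal states. With $L=O(n^A)$ parts in all, we reach $\Theta^Lae^{\ii f_1/\tau}+O(Lh)$.

Finally we remove $\Theta^L$. By the pigeonhole principle on the $r$-dimensional torus, there is an integer $1\leq q\lesssim n^r$ such that the $r$ values of $\Theta^{qL}$ are within $1/n$ of $1$. Apply Lemma~\ref{LEM_gate} another $(q-1)L$ times, with $F=0$. The total duration is $O(hn^A)$, and the total error is $O(hn^A)+o(1)$. This tends to zero when $\kappa$ is small.
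\end{proof}

\subsection{Focusing into the wells}

We recall the WKB estimate. Let $\phi$ be a smooth real solution of $\partial_t\phi+|\nabla\phi|^2+h^{-2}wW^\delta=0$, and let $a_t$ be the image of a smooth function $a$ under the unitary action of the flow of $2\nabla\phi$. Then $a_te^{\ii\phi}$ solves \eqref{EQ_bilinear} up to the term $e^{\ii\phi}\Delta a_t$. Hence the solution $\psi$ issued from $ae^{\ii\phi(0)}$ satisfies
\begin{equation}\label{EQ_WKB}
\|\psi(T)-a_Te^{\ii\phi(T)}\|\leq\int_0^T\|\Delta a_t\|\,dt .
\end{equation}
We use the control $w(t)=ch^2/(\tau-t)^2$. With $t=\tau(1-e^{-s})$ and $\phi=e^s\varphi(s,x)/\tau$, the equation for the phase becomes
\begin{equation}\label{EQ_HJ}
\partial_s\varphi+\varphi+|\nabla\varphi|^2+cW^\delta=0,\qquad\varphi(0)=\varphi_0 ,
\end{equation}
and the amplitude is transported by the flow $X_s$ of $2\nabla\varphi$. We write $X_s^0$ for this flow when $\varphi_0=0$.

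\begin{lemma}\label{LEM_focus}
There exist $c\in(0,1)$, $\gamma>0$ and an open set $\mathcal B\subset\Omega$ of full measure, depending only on $\Omega$ and $W_m$, with the following properties. Let $\varphi_0\to0$ in $C^\infty(\Omega)$ as $\delta\to\infty$, and let $s_*=(2/\gamma)\log n$. For large $\delta$:
\begin{enumerate}
\item equation \eqref{EQ_HJ} has a smooth solution for all $s\geq0$, and $\varphi(s)$, $X_s$ are uniformly tame for $s\leq s_*$;
\item $(X^0_{s_*})^{-1}\circ X_{s_*}$ is within $O(n^A\|\varphi_0\|_{C^2})$ of the identity in $C^1$;
\item if $Q\subset\mathcal B$ is a fixed compact set, $X^0_{s_*}(Q)$ lies within distance $1/n$ of the wells.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi=\nabla\varphi$, and a prime denoting the covariant derivative in $s$, the characteristics of \eqref{EQ_HJ} solve the damped system
\begin{equation}\label{EQ_damped}
x'=2\xi,\qquad\xi'=-\xi-c\nabla W^\delta(x).
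\end{equation}
They satisfy $|\xi|\leq\max(\|\nabla\varphi_0\|_\infty,c\|\nabla W^\delta\|_\infty)$. Differentiating \eqref{EQ_HJ} twice, we find that the Hessian $R$ of $\varphi$ satisfies, along them,
\[
R'+R+2R^2=O(c+|\xi|^2),
\]
where $|\xi|^2$ comes from the curvature. For small $c$ and large $\delta$, the bound $|R|\leq1/8$ therefore persists. No caustic forms, the solution is global, and $X_s$ is a diffeomorphism with $|DX_s^{-1}|\leq e^{s/4}$.

Let $\Gamma_s$ be the flow of \eqref{EQ_damped} on the forward invariant set $\{|\xi|\leq1\}$, and $\pi$ the projection on $\Omega$. For $s\leq s_*$, the map $\Gamma_s$ is tame. So are $X_s=\pi\circ\Gamma_s(\cdot,\nabla\varphi_0)$, its inverse, and $\nabla\varphi(s)=\xi\circ X_s^{-1}$. The function $\varphi$ itself is bounded, by the maximum principle. This proves 1). The map $(X_{s_*}^0)^{-1}\circ\pi\circ\Gamma_{s_*}$ is tame and sends $(x,0)$ to $x$, which gives 2).

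For 3), consider \eqref{EQ_damped} with $W_m$ in place of $W^\delta$, and $\varphi_0=0$. The energy $|\xi|^2+cW_m$ has derivative $-2|\xi|^2$. By LaSalle's principle, each trajectory converges to one of the finitely many equilibria $(p,0)$. Let $\mathcal B$ be the set of $x$ such that the trajectory of $(x,0)$ converges to a local minimum. An eigenvalue $\lambda$ of the Hessian at $p$ contributes the two eigenvalues
\[
\nu_\pm=\tfrac12\big(-1\pm\sqrt{1-8c\lambda}\big)
\]
to the linearized system, with eigenvectors $\xi=\nu_\pm x/2$. For small $c$ they are real and nonzero. The local minima are sinks, so $\mathcal B$ is open.

At any other equilibrium, the local stable manifold has positive codimension. Its tangent space at $(p,0)$ contains the eigenvectors associated with the $\nu_-$. These span the graph of a symmetric matrix with eigenvalues less than $-1/4$. Since $|R|\leq1/8$, a small enough local stable manifold is transverse to the graph of $\nabla\varphi(s)$ for every $s$, and meets it in a null set. The complement of $\mathcal B$ is the union of the preimages of these sets over the integers $s$. It is therefore null.

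After a fixed time, the trajectories issued from $Q\times\{0\}$ lie in a small neighborhood of the sinks. For large $\delta$, the same holds with the potential $W^\delta$. They then approach the sinks of \eqref{EQ_damped} like $O(e^{-\gamma s})$, where $\gamma$ is half the smallest $|\nu_+|$ at the wells. As $e^{-\gamma s_*}=n^{-2}$, this proves 3).
\end{proof}

\begin{proposition}\label{PRO_phase}
There is an exponent $A_*$, depending only on $\Omega$ and $W_m$, such that the following holds for every small enough $\kappa$, with $\theta=hn^{A_*}\to0$. Let $a$ be a fixed state, let $\phi_0,\phi_1$ be families bounded in $C^\infty(\Omega,\R)$, and let $\varepsilon>0$. For large $\delta$, some control of duration at most $\theta$ steers $ae^{\ii\phi_0/\theta}$ to within $\varepsilon$ of $ae^{\ii\phi_1/\theta}$.
\end{proposition}

\begin{proof}
By density and unitarity, we may assume $a\in C_c^\infty(\mathcal B)$. Let $\tau=hn^{A_1}$ and $\theta=\tau n^{A_2}$, where $A_1,A_2\geq1$ will be chosen below. Apply the control $w(t)=ch^2/(\tau-t)^2$ for $0\leq s\leq s_*$. Its duration is less than $\tau$, and it takes values in $[0,1]$ if $A_1\geq2/\gamma$.

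Use Lemma~\ref{LEM_focus} with $\varphi_0=n^{-A_2}\phi_0$. Set $a'=(X^0_{s_*})_*a$ and $f_0=e^{s_*}\varphi(s_*)$. By \eqref{EQ_WKB} and items 1) and 2), the control steers $ae^{\ii\phi_0/\theta}$ to
\[
a'e^{\ii f_0/\tau}+O(\tau n^A+n^{A-A_2}).
\]
Likewise, taking $\varphi_0=-n^{-A_2}\phi_1$, the same control steers $\bar ae^{-\ii\phi_1/\theta}$ to $\overline{a'}e^{-\ii f_1/\tau}$, with the same error, for some real tame $f_1$. Equation \eqref{EQ_bilinear} is invariant under time reversal combined with complex conjugation. Hence the reversed control steers $a'e^{\ii f_1/\tau}$ to $ae^{\ii\phi_1/\theta}$, again with the same error.

The exponent $A$ above and the tameness exponents of $a',f_0,f_1$ do not depend on $A_1$, $A_2$, $a$, $\phi_0$ or $\phi_1$. Choose $A_2>A$. Choose $A_1$ large enough for Proposition~\ref{PRO_local} to apply; its condition on the support is item 3). Then take $\kappa$ small. Proposition~\ref{PRO_local} connects $a'e^{\ii f_0/\tau}$ to $a'e^{\ii f_1/\tau}$. The concatenation of the three controls has error $o(1)$ and duration $O(\tau)=o(\theta)$. We take $A_*=A_1+A_2$.
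\end{proof}

\subsection{Approximate controllability in almost optimal time}\label{SEC_proof_upper}

\begin{proof}[Proof of Theorem~\ref{THE_upper}]
Fix $\kappa$ so small that Proposition~\ref{PRO_phase} holds and $\theta=o(\delta^{-m/2+\sigma})$. For two states, write $a\rightsquigarrow b$ if $T_{\{0,\delta\}}(a,b,\varepsilon)=O(\theta)$ for every $\varepsilon>0$. By unitarity, this relation is transitive and closed in $L^2\times L^2$. We show that it holds for all pairs.

Proposition~\ref{PRO_phase}, with $\phi_0=0$ and $\phi_1=\theta f$, gives $a\rightsquigarrow e^{\ii f}a$ for smooth real $f$. By closedness this extends to measurable $f$. It is therefore enough to prove that $a_0\rightsquigarrow a_1$ for smooth positive states.

Let $a$ be a smooth state, and let $\phi$ be smooth, real and small in $C^2$. The equation $\partial_s\varphi+|\nabla\varphi|^2=0$ with $\varphi(0)=\phi$ has a smooth solution on $[0,1]$. The flow of $2\nabla\varphi$ at time one is $P_\phi(x)=\exp_x(2\nabla\phi(x))$. By \eqref{EQ_WKB}, the free evolution during the time $\theta$ takes $ae^{\ii\phi/\theta}$ to $((P_\phi)_*a)\,e^{\ii\varphi(1)/\theta}+O(\theta)$. Proposition~\ref{PRO_phase} lets us imprint the phase beforehand and erase it afterwards. Hence
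\begin{equation}\label{EQ_transport}
a\rightsquigarrow(P_\phi)_*a .
\end{equation}

For $0\leq s\leq1$, let $a_s=((1-s)a_0^2+sa_1^2)^{1/2}$. The elliptic equation
\[
2\operatorname{div}(a_s^2\nabla\phi_s)=a_0^2-a_1^2
\]
has a unique solution with zero mean, because $\Omega$ is connected and the right-hand side has zero mean. This solution is smooth in $(s,x)$, and $\partial_sa_s+2\nabla\phi_s\cdot\nabla a_s+a_s\Delta\phi_s=0$. By Taylor's formula,
\[
(P_{\phi_s/L})_*a_s=a_{s+1/L}+O(L^{-2})
\]
in $L^2$, uniformly for $0\leq s\leq1-1/L$. For a large integer $L$, apply \eqref{EQ_transport} successively with $\phi=\phi_s/L$, $s=0,1/L,\dots,1-1/L$. We obtain $a_0\rightsquigarrow b_L$ with $\|b_L-a_1\|=O(1/L)$. By closedness, $a_0\rightsquigarrow a_1$.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{LEM_speed}
Let $0<\varepsilon<\varepsilon_0(\psi_0,\psi_1)$. There exists $c>0$ such that $\|\Upsilon^u_{T,0}\psi_0-\psi_1\|<\varepsilon$ implies
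\[
T\Big(1+\int_0^T|u|^m\,dt\Big)\geq c .
\]
\end{lemma}

\begin{proof}
We may assume that $T$ is small. After a slight increase of $\varepsilon$, we may then assume that $V=0$ and that $\psi_0$ is smooth. Choose a smooth $g$ with $|g|\leq1$ and $\int g(|\psi_1|^2-|\psi_0|^2)>2\varepsilon$. Since $\||\psi(T)|^2-|\psi_1|^2\|_{L^1}\leq2\varepsilon$, the quantity $\int g|\psi(t)|^2$ increases by at least a fixed positive amount between $0$ and $T$. On the other hand, integrations by parts give
\[
\Big|\frac{d}{dt}\int g|\psi|^2\Big|\leq2\|\nabla g\|_\infty\|\nabla\psi\|,\qquad
\frac{d}{dt}\|\nabla\psi\|^2\leq2\|\nabla\mu(u,\cdot)\|_\infty\|\nabla\psi\| .
\]
The result follows from $\|\nabla\mu(u,\cdot)\|_\infty\leq C(1+|u|^m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THE_lower}]
For $|u|\leq\delta$, Lemma~\ref{LEM_speed} gives $T+T^2\delta^m\geq c$. This proves 1).

Suppose that 2) fails. Along a sequence $\delta\to\infty$, some controls $u_\delta$ achieve the transfer in time $hS_\delta$, with $S_\delta\to S<\infty$. As before, we may neglect $V$. In both cases of the statement, $w_\delta(s)=(u_\delta(hs)/\delta)^m$ takes values in $[0,1]$. Extend it by zero, and extract a weak-$*$ limit $w\geq0$. Lemma~\ref{LEM_speed} gives $\int_0^Sw>0$.

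In the time $s=t/h$, the classical Hamiltonian is $|\xi|_x^2+w_\delta W_m+O(1/\delta)$, with a remainder estimated in $C^\infty$. Its flow at time $S_\delta$ converges in $C^\infty_{\rm loc}$ to the flow $\Psi$ of $|\xi|_x^2+wW_m$ at time $S$. Let $\Xi(x)$ be the squared norm of the momentum of $\Psi(x,0)$. This function is analytic, since the vector field is analytic in $(x,\xi)$, uniformly in $s$.

Linearize the flow at a non-degenerate local maximum of $W_m$, along an eigenvector of the Hessian with eigenvalue $-\lambda<0$. We get $x'=2\xi$ and $\xi'=\lambda wx$. Because $w\geq0$, the solution issued from $(1,0)$ satisfies $\xi(S)\geq\lambda\int_0^Sw>0$. Thus $\Xi$ is not identically zero, and by analyticity it is positive almost everywhere.

Let $\psi^\delta$ be the final state. Let $\chi\in C_c^\infty(T^*\Omega,[0,1])$ be equal to $1$ near the zero section, so that $\Op(\chi)\psi_1\to\psi_1$ for a semiclassical quantization on $\Omega$. Egorov's theorem on $\Omega$ \cite{Zworski} states that \eqref{EQ_Egorov} holds with a remainder $O(h)$, uniformly for bounded times and potentials bounded in $C^\infty$. It gives
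\[
\limsup_{\delta\to\infty}|\langle\psi_1,\psi^\delta\rangle|^2\leq\lim_{\delta\to\infty}\|\Op(\chi)\psi^\delta\|^2
=\int_\Omega\chi(\Psi(x,0))^2\,|\psi_0(x)|^2\,dx .
\]
The right-hand side tends to zero when the support of $\chi$ shrinks to the zero section. Hence $\|\psi^\delta-\psi_1\|\to\sqrt2$, which contradicts $\varepsilon<1$.
\end{proof}

\section{EXAMPLES}\label{SEC_examples}

\subsection{Polarizability with an irregular dipolar term}\label{SEC_rough}

When $m=2$, the dipolar term can be averaged out, so it needs no regularity. The bound on the amplitude can also be replaced by a bound on the energy $\int u^2$ of the field.

\begin{proposition}
Let $m=2$ and $V,W_1\in L^\infty(\Omega,\R)$, and let $W_2\in C^\infty(\Omega,\R)$ satisfy Assumption~\ref{ASS}. Let $0<\varepsilon<\varepsilon_0(\psi_0,\psi_1)$. Then $T_{\{-\delta,0,\delta\}}$ and $T_{[-\delta,\delta]}$ are both $\delta^{-1+o(1)}$ as $\delta\to\infty$. The minimal time under the sole constraint $\int u^2\,dt\leq E$ is $E^{-1+o(1)}$ as $E\to\infty$.
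\end{proposition}

\begin{proof}
Apply Theorem~\ref{THE_upper} to the equation without $W_1$. On each interval where the control equals $\delta$, let it alternate rapidly between $\delta$ and $-\delta$. This leaves $u^2$ unchanged and makes $u$ tend weakly to zero. By \cite[Theorem 3.6]{BMS}, the effect of $W_1$ tends to zero. We obtain a transfer with $T\leq\delta^{-1+\sigma}$ and $\int u^2\leq\delta^{1+\sigma}$, which gives the upper bounds.

Conversely, deleting $W_1$ changes the final state by at most $\|W_1\|_\infty(T\int u^2)^{1/2}$. Either $T\int u^2$ exceeds a fixed positive constant, or Lemma~\ref{LEM_speed} applies to the equation without $W_1$, with a slightly larger $\varepsilon$. In both cases $T(1+\int u^2)\geq c$ for some $c>0$, which gives the lower bounds.
\end{proof}

\subsection{A planar rotor}

Let $\Omega=\R/2\pi\mathbf Z$ and $W_m(x)=\cos x+b\sin2x$, with $0<|b|<1/2$. Then $W_m'(x)=-q(\sin x)$, where $q(s)=4bs^2+s-2b$. Since $q(-1)<0<q(1)$ and $q(0)\neq0$, the polynomial $q$ has exactly one root $s_0$ in $[-1,1]$. This root is simple and differs from $0$ and $\pm1$. Hence $W_m$ has exactly two critical points, both non-degenerate, and $W_m'''=-3s_0\neq0$ at these points. Assumption~\ref{ASS} holds and the data are analytic.

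Consequently, for $0<\varepsilon<\varepsilon_0(\psi_0,\psi_1)$, the quantity $\delta^{m/2}\,T_{\{0,\delta\}}(\psi_0,\psi_1,\varepsilon)$ tends to infinity, but more slowly than any positive power of $\delta$.

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

On a closed connected manifold, and for a generic leading potential, the exponent of the minimal time needed to change the probability density depends only on the degree of the coupling. In particular, a generic polarizability term reduces this time from $\delta^{-1/2+o(1)}$ to $\delta^{-1+o(1)}$. Fields that are only switched on and off already achieve the optimal exponent.

\subsection{Future Works}

We have not determined the size of the factor $\delta^{o(1)}$, nor its dependence on $\varepsilon$. Assumption~\ref{ASS} excludes symmetric potentials, such as the polarizability $-\cos^2$ of a linear molecule, for which the lower order terms would have to break the symmetry. Finally, our estimates concern one initial state and the $L^2$ norm. We do not know whether the same exponent holds for simultaneous control, or in the higher Sobolev norms considered in \cite{BCC}.

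\end{document}
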